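\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\IND}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Certifying the geometry and the dimension of a graph\\
from finitely many subgraph counts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The clustering coefficient of a random geometric graph in $\R^d$ reveals $d$,
provided that the graph is known to be geometric. We show that finitely many
statistics of the same kind certify the geometry itself. For every $d\ge2$
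there is a constant $K$ with the following property. If the normalized counts
of all connected graphs on at most $K$ vertices in an \emph{arbitrary} graph
are close to their Euclidean values, then, up to a small fraction of its edges,
the graph is a geometric graph on evenly spread points of a flat
$d$-dimensional manifold. The constant $K$ depends neither on the edge density
nor on the required accuracy. A vertexwise version covers graphs drawn from any
density on $\R^d$. We also obtain a goodness-of-fit test that works when the
mean degree is a small negative power of the number of vertices. The main tool
is an exact formula for the squared distance between two points as a finite
linear combination of subgraph counts.
\end{abstract}

\section{Introduction}

An estimate of the dimension of a network is meaningful only if the network has
a geometry. In the usual model this is assumed: one draws $n$ independent
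points from a density $f$ on $\R^d$ and joins those at distance at most $r_n$.
Atamanchuk, Devroye, and Lugosi \cite{ADL} showed that $d$ can then be
recovered from the adjacency matrix when $r_n\to0$. This holds for all $f$ if
$nr_n^d\to\infty$, and for $f\in L^5$ if $n^{3/2}r_n^d\to\infty$. They estimate
the probability that two neighbors of a vertex are adjacent, which tends to a
strictly decreasing function $w_d$ of the dimension.

Such an estimate cannot check the model. It also reports dimension $d$ for an
Erd\H{o}s--R\'enyi graph with edge probability $w_d$. In this paper we ask
whether finitely many statistics of the same kind can \emph{prove} that a graph
is $d$-dimensional, when nothing is known about its origin.

To make the question precise, let $\lambda$ be Lebesgue measure on $\R^d$,
scaled so that the closed unit ball $B(0,1)$ has measure one. For a connected
graph $F$ on $\{1,\ldots,k\}$, put $x_1=0$ and
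\[
w_d(F)=\lambda^{k-1}\bigl\{(x_2,\ldots,x_k):\ \|x_i-x_j\|\le1
\text{ for all edges } ij \text{ of } F\bigr\}.
\]
This is $1$ for a tree and $w_d$ for the triangle. Let $G$ be a graph with $n$
vertices, neighborhoods $N_v$, degrees $D_v$, and mean degree $\overline D>0$.
The empirical counterpart of $w_d(F)$ is
\[
W(F,G)=\frac{\hom(F,G)}{n\overline D^{\,k-1}},
\]
where $\hom(F,G)$ is the number of edge-preserving maps from $F$ to $G$.

Counts of bounded size cannot tell $\R^d$ from a large torus, or a graph from
two disjoint copies of it. We therefore allow the points to lie in any
\emph{flat space}, by which we mean a complete flat Riemannian $d$-manifold,
possibly disconnected, with injectivity radius at least $2$. Its unit balls are
isometric to $B(0,1)$. We call $G$ \emph{$(d,\epsilon)$-geometric} if there are
points $x_v$ in a flat space such that, with
$N'_v=\{u:\dist(x_u,x_v)\le1\}$, all but at most $\epsilon n$ vertices $v$
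satisfy the following:
\begin{itemize}
\item[(a)] $|N_v\triangle N'_v|\le\epsilon D_v$;
\item[(b)] the empirical distribution of the points $x_u$, $u\in N'_v$, is
within Wasserstein-$1$ distance $\epsilon$ of the uniform distribution on
$B(x_v,1)$.
\end{itemize}
Condition (a) says that distances explain the edges. Condition (b) says that
the points fill all $d$ dimensions evenly, as a random sample would. Our main
result is deterministic.

\begin{theorem}\label{thm:main}
For every $d\ge2$ there is an integer $K=K(d)$ with the following property. For
every $\epsilon>0$ there is a $\delta>0$ such that every graph $G$ with
\[
|W(F,G)-w_d(F)|\le\delta\quad\text{for all connected $F$ with at most $K$ vertices}
\]
is $(d,\epsilon)$-geometric.
\end{theorem}

The essential point is that $K$ is chosen first. One finite list of counts
serves for every accuracy and every edge density. For $\delta\le1$, the count
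of two-edge paths and the Cauchy--Schwarz inequality show that the exceptional
vertices meet an $O(\sqrt\epsilon)$ fraction of the edges. So changing such a
fraction of the edges makes $G$ exactly a geometric graph in a flat space.

The hypothesis of Theorem \ref{thm:main} makes most degrees nearly equal. To
allow general densities, we normalize at each vertex. Let $\hom_v(F,G)$ count
the homomorphisms that send vertex $1$ of $F$ to $v$, and set
$W_v(F,G)=\hom_v(F,G)/D_v^{k-1}$, with $0/0=0$.

\begin{theorem}\label{thm:local}
For every $d\ge2$, the constant $K$ may be chosen so that the following holds.
\begin{itemize}
\item[(i)] For every $\epsilon>0$ there is a $\delta>0$ such that a graph $G$
is $(d,\epsilon)$-geometric whenever all but at most $\delta n$ of its vertices
$v$ satisfy $|W_v(F,G)-w_d(F)|\le\delta$ for all connected $F$ with at most $K$
vertices.
\item[(ii)] Let $f$ be any density on $\R^d$, and let $r_n\to0$ and
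$nr_n^d\to\infty$. For every $\delta>0$, the random geometric graph satisfies
the hypothesis of (i) with probability tending to one.
\end{itemize}
\end{theorem}

Thus, throughout the range in which \cite{ADL} estimates the dimension for all
densities, the answer can be certified. Since $K$ is fixed, the counts can also
be estimated in much sparser graphs. Theorem \ref{thm:test} below gives a
goodness-of-fit test for $n^{K/(K-1)}r_n^d\to\infty$, a range that includes
graphs whose components all have bounded size.

Our proofs give no explicit value for $K$ or $\delta$. It would be interesting
to know how the least admissible $K$ depends on $d$.

Section \ref{sec:geo} states the distance formula on which everything rests,
and Section \ref{sec:test} describes the test. Section \ref{sec:reg} treats
nearly regular graphs. In Section \ref{sec:gen} we deduce Theorems
\ref{thm:main} and \ref{thm:local}. The distance formula is proved in the
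Appendix.

\subsection*{Related literature}

Theorem \ref{thm:main} is a geometric analogue of the theorem of Chung, Graham,
and Wilson \cite{CGW} that edges and four-cycles force quasirandomness.
Lov\'asz and S\'os \cite{LSos} extended that theorem to block models. Lov\'asz
and Szegedy \cite{LS} began the general study of graph limits that are forced
by finitely many densities; see also Cooper, Kr\'al', and Martins \cite{CKM}.
We borrow from \cite{LS} the algebra of labeled graphs, the enforcement of an
identity by integrating its square, and the view of neighborhoods as points of
a function space. That theory concerns a fixed dense limit, and the forcing
family depends on the limit. It does not apply when $r_n\to0$, since the dense
limit is then zero.

Krioukov \cite{Kri} asked for structural conditions that are sufficient for a
network to be geometric. By solving an entropy maximization problem
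approximately, he argued that fixing the degree and a strong clustering at
every node leads to a soft geometric ensemble on the line. Theorem
\ref{thm:main} provides rigorous sufficient conditions, valid for individual
graphs, in every dimension $d\ge2$. We know of no earlier result of this kind
for sparse graphs.

In the statistical literature, geometry is tested against a specified
alternative, usually the Erd\H{o}s--R\'enyi graph. See Bubeck, Ding, Eldan, and
R\'acz \cite{BDER}, Liu, Mohanty, Schramm, and Yang \cite{LMSY}, and Du, Mao,
Sun, Wu, and Xu \cite{DMSWX}. Dubin, Gorski, and Michelen \cite{DGM}
distinguish random geometric graphs on two given manifolds, and Araya and De
Castro \cite{AD} estimate latent distances within a spherical model.

\section{A geometric lemma}\label{sec:geo}

Let $F$ be a graph with $k$ labeled vertices, at least one in each component.
For $x_1,\ldots,x_k\in\R^d$, define
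\[
t_F(x_1,\ldots,x_k)=\int\prod_{ij\in E(F)}\IND_{\|x_i-x_j\|\le1}
\prod_{i\text{ unlabeled}}\lambda(dx_i).
\]
The same formula makes sense in a graph with degrees at most $D$: replace the
indicator by adjacency, and $\lambda$ by the counting measure divided by $D$.
In both settings $0\le t_F\le1$.

A \emph{count} is a finite real linear combination of the $t_F$, regarded as an
expression that can be evaluated in either setting. Products of counts are
counts, as one sees by gluing graphs along their labels. We write
$\omega_j(x,y)$ for the count of a path of length $j$ with labeled ends. Thus
$\omega_1$ is adjacency, and in $\R^d$ the function $\omega_j(0,\cdot)$ is the
density of a sum of $j$ independent uniform points of $B(0,1)$. If
$h(x,y,\ldots)$ is a count, then so is
$\int\omega_j(x,y)h(x,y,\ldots)\,dy$.

\begin{lemma}\label{lem:dist}
Let $d\ge2$ and $R\ge1$ be integers. There are counts $s$ and $\chi$ such that,
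for every $x\in\R^d$ and almost every $y\in B(x,R)$,
\[
s(x,y)=\|x-y\|^2\qquad\text{and}\qquad\chi(x,y)=1,
\]
and all graphs that occur in $\chi$ are connected.
\end{lemma}

\subsubsection*{On the need for an exact formula.}
The volume of $B(x,1)\cap B(y,1)$ is a decreasing function of $\|x-y\|$.
Weierstrass's theorem therefore gives approximate formulas for distances up to
$2$, but their size grows with the accuracy. Exactness is what makes $K$
independent of $\epsilon$. In even dimensions this volume is a transcendental
function of the distance, and the proof uses three balls instead.

\subsubsection*{On the use of the lemma.}
Through $s$, any polynomial identity between Euclidean distances and their
integrals over balls becomes an identity between subgraph counts. Finitely many
such identities give coordinates to the vertices near a typical vertex. One
must still show that the coordinates are uniformly distributed, which amounts
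to infinitely many moment conditions. We derive all of these from one identity
on the intersection of two balls.

\section{The proposed test}\label{sec:test}

A \emph{latent position model} is a symmetric measurable function $\kappa$,
with values in $[0,1]$, on the square of an arbitrary probability space. One
draws independent points $X_i$ and then joins the pairs $ij$ independently with
probabilities $\kappa(X_i,X_j)$.

Let $K=K(d)\ge3$ be as in Theorem \ref{thm:main}. For the observed graph $G$,
define $\widehat W(F)$ like $W(F,G)$, but counting only injective
homomorphisms. The test \emph{accepts dimension $d$} if $G$ has an edge and
\[
|\widehat W(F)-w_d(F)|\le\min\bigl(n,\,n\overline D^{\,K-1}\bigr)^{-1/4}
\]
for all connected $F$ with at most $K$ vertices. A very sparse graph cannot
satisfy condition (b), so the conclusion concerns the model: all large samples
from it are geometric.

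\begin{theorem}\label{thm:test}
Let $G$ have $n$ vertices and be drawn from a model $\kappa_n$ with edge
probability $p_n$. Assume that $\sup_x\EXP\,\kappa_n(x,X_1)=O(p_n)$ and
$n^Kp_n^{K-1}\to\infty$.
\begin{itemize}
\item[(i)] If $\kappa_n$ is the uniform random geometric graph on the torus
$[0,1]^d$ with $r_n\to0$, then the test accepts with probability tending to
one.
\item[(ii)] Suppose that the acceptance probability is bounded away from zero.
If $N_np_n\to\infty$ and $\epsilon>0$, then a graph on $N_n$ vertices drawn
from $\kappa_n$ is $(d,\epsilon)$-geometric with probability tending to one.
\end{itemize}
\end{theorem}

\begin{proof}
Let $F$ be connected with $k\le K$ vertices, and let
$p_n^{k-1}w(F,\kappa_n)$ be the probability that a given copy of $F$ is
present. Passing to a spanning tree shows that $w(F,\kappa_n)=O(1)$. Disjoint
copies are independent. Two copies that share $j\ge1$ vertices are both present
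with probability $O(p_n^{2k-j-1})$. So the number of injective homomorphisms,
divided by $n^kp_n^{k-1}$, has mean $w(F,\kappa_n)+O(1/n)$ and variance
\[
O\Bigl(\sum_{j=1}^k\frac1{n^jp_n^{j-1}}\Bigr)=O(1/m_n),
\qquad m_n=\min(n,n^Kp_n^{K-1}).
\]
Applying this also to a single edge, we get
$\widehat W(F)=w(F,\kappa_n)+O_p(m_n^{-1/2})$, while the threshold of the test
is $(1+o_p(1))m_n^{-1/4}$. On the torus $w(F,\kappa_n)=w_d(F)$ once
$r_n<1/(2K)$, which proves (i).

In (ii) we must have $w(F,\kappa_n)\to w_d(F)$ for all these $F$. The same
moment bounds apply to the sample of size $N_n$. There, non-injective
homomorphisms are negligible because $N_np_n\to\infty$. Now apply Theorem
\ref{thm:main}.
\end{proof}

\section{Analysis for nearly regular graphs}\label{sec:reg}

In this section every component of a graph comes with a \emph{scale} $D\ge1$,
which is at least its maximal degree and is used to evaluate counts. We write
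$D(v)$ for the scale of the component of $v$, and $I$ for a uniformly random
vertex.

\begin{theorem}\label{thm:reg}
For every $d\ge2$ there is a $K_0\ge4$ with the following property. Suppose
that, along a sequence of graphs with scales, $t_F(I)\to w_d(F)$ in probability
for every connected $F$ with one label and at most $K_0$ vertices. Then the
graphs are $(d,o(1))$-geometric.
\end{theorem}

The constant $K_0$ is fixed in the proof of Lemma \ref{lem:local}. Summing over
the graphs $F$ of the theorem, put
\[
\err(v)=\sum_F|t_F(v)-w_d(F)|,\qquad
Ph(v)=\frac1{D(v)}\sum_{u\in N_v}h(u),\qquad
\err^*=\sum_{j\ge0}2^{-j}P^j\err .
\]
The matrix $P$ is symmetric and substochastic, so
\begin{equation}\label{eq:err}
\err\le\err^*,\qquad P\err^*\le2\err^*,\qquad
\EXP\err^*(I)\le2\,\EXP\err(I).
\end{equation}

We first study a limit object. Take any connected graphs $G_i$ with scales
$D_i$ and vertices $v_i$ such that $\err^*(v_i)\to0$. Let $\Omega$ be their
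ultraproduct along a nonprincipal ultrafilter. An \emph{internal} set is an
ultraproduct $A$ of vertex sets $A_i$, and its measure is
$\mu(A)=\lim|A_i|/D_i$. We use the following standard facts about Loeb
measures; see Elek and Szegedy \cite{ES}. On an internal set of finite measure,
and on each of its finite powers, $\mu$ extends to a complete countably
additive measure. Every measurable set differs from an internal set by a null
set. Limits of uniformly bounded functions are measurable, and their integrals
are the limits of the normalized sums. Fubini's theorem holds.

Counts and $\err^*$ are defined on $\Omega$ as limits. Call $x\in\Omega$
\emph{good} if $\err^*(x)=0$. The point $v=(v_i)$ is good. By \eqref{eq:err},
almost every neighbor of a good point is good. Below, inclusions and equalities
between subsets of $\Omega$ are up to null sets, and a \emph{typical} point is
one outside the null sets under discussion.

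\begin{lemma}\label{lem:local}
If $K_0$ is large enough in terms of $d$, then for every good $x$ there are a
set $U(x)$ of good points and a measure-preserving map
$\xi_x:U(x)\to B(0,5)$ such that $N_x=\xi_x^{-1}B(0,1)$ and
\[
N_z=\xi_x^{-1}B(\xi_xz,1)\quad
\text{for almost every $z\in U(x)$ with $\|\xi_xz\|\le4$.}
\]
\end{lemma}

\begin{proof}
Take $s$ and $\chi$ from Lemma \ref{lem:dist} with $R=10$. We shall use a fixed
finite list of one-variable counts built from them, and we let $K_0$ be the
largest number of vertices that occurs. At a good point, each of these counts
has its Euclidean value.

\medskip\noindent
\emph{Step 1: transferring identities.}
The graphs in $\chi$ are connected, so in the finite graphs
$D^{-1}\sum_y|\chi(x,y)|$ is bounded by a constant. Hence the sets
$\{y:\chi(x,y)\ge1/2\}$ define an internal set $A$ of finite measure. For
$1\le j\le5$, the count $\int\omega_j(x,y)(\chi(x,y)-1)^2\,dy$ vanishes in
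$\R^d$, and therefore at $x$. So the walks of length $j$ from $x$ that end
outside $A$ have weight zero in the limit, and we may work inside $A$. Put
\[
U_j=\{y\in A:\omega_j(x,y)>0\},\qquad U=U(x)=U_1\cup\cdots\cup U_5 .
\]
The $j$-th position of the random walk from $x$ has density
$\omega_j(x,\cdot)$. Thus almost every point of $U$ is good, and we discard the
others. Also, $N_z\subset U_{j+1}$ for almost every $z\in U_j$ when $j\le4$.

Suppose that a count $h(x,y_1,\ldots,y_k)$ vanishes in $\R^d$ for almost all
$y_i\in B(x,j_i)$, where $j_i\le5$. Put the count
$\int h^2\prod_i\omega_{j_i}(x,y_i)\,dy_i$ on our list. Then $h$ vanishes
almost everywhere on $\prod_iU_{j_i}$. We call this \emph{transfer}, and we use
it only finitely many times.

\medskip\noindent
\emph{Step 2: coordinates.}
Let $g(x,y,z)=\frac12(s(x,y)+s(x,z)-s(y,z))$, and define
\[
\gamma(y)=\sqrt{d+2}\;g(x,y,\cdot)\in L^2(N_x).
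\]
The scalar products $\langle\gamma(y),\gamma(z)\rangle$ and
$\|\gamma(y)\|^2$ are counts. In $\R^d$ they equal $(y-x)\cdot(z-x)$ and
$\|y-x\|^2$, because the covariance matrix of the uniform law on $B(0,1)$ is
$1/(d+2)$ times the identity. By transfer, for almost all arguments in $U$,
\[
\langle\gamma(y),\gamma(z)\rangle=g(x,y,z),\qquad\|\gamma(y)\|^2=s(x,y),
\]
and the Gram determinant of $\gamma(y_0),\ldots,\gamma(y_d)$ is zero. The
integral over $N_x^d$ of the Gram determinant of $d$ such vectors has its
Euclidean value, which is positive. By Fubini's theorem, some $d$-dimensional
subspace contains almost every $\gamma(y)$. Identifying it with $\R^d$, we
obtain a bounded measurable map $\xi=\xi_x:U\to\R^d$ with
\[
\|\xi y\|^2=s(x,y),\qquad\|\xi y-\xi z\|^2=s(y,z)
\]
almost everywhere. No proper subspace contains $\xi y$ for almost all
$y\in N_x$.

For a typical $z\in U_1\cup\cdots\cup U_4$, the maps $y\mapsto\xi_xy-\xi_xz$
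and $y\mapsto\xi_zy$ on $N_z$ have the same scalar products $g(z,y,y')$ almost
everywhere. Hence there is an orthogonal matrix $O_z$ with
\begin{equation}\label{eq:compat}
\xi_xy-\xi_xz=O_z\,\xi_zy\quad\text{for almost every }y\in N_z .
\end{equation}

\medskip\noindent
\emph{Step 3: an identity on two balls.}
Write $b(u)=1-\|u\|^2$. For $1\le j\le d$ and a polynomial $\psi$ of degree at
most two, put
\[
H(u,u')=\partial_j(\psi b)(u)\,b(u')-(\psi b)(u)\,\partial_jb(u').
\]
For $y\in\R^d$, the function $H(z,y-z)$ is the $z_j$-derivative of
$\psi(z)b(z)b(y-z)$, which vanishes on the boundary of $B(0,1)\cap B(y,1)$. So
its integral over that set is zero. (Lasserre \cite{Las} uses such consequences
of Stokes' theorem as moment constraints in the computation of volumes.) We
claim that
\begin{equation}\label{eq:stokes}
\int_{N_x\cap N_y}H(\xi z,\xi y-\xi z)\,\mu(dz)=0
\quad\text{for almost every }y\in U_2 .
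\end{equation}
To see this, take auxiliary points $u_1,u_2,u_3\in N_x$. Replace $\partial_j$
by the derivative in direction $\xi u_1$, and let $\psi(u)$ be $1$,
$u\cdot\xi u_2$, or $(u\cdot\xi u_2)(u\cdot\xi u_3)$. The integrand is now a
polynomial in scalar products, so the integral is a count, and it vanishes
almost everywhere by transfer. It is multilinear in the vectors $\xi u_i$ that
occur, and these essentially span $\R^d$. This proves \eqref{eq:stokes}. The
same argument shows that $\xi$ has the Euclidean moments of orders one and two
on $N_x$. Moreover, $\mu(N_x)=1$.

\medskip\noindent
\emph{Step 4: all moments.}
We prove by induction on $m$ that, for \emph{every} good $x$,
\begin{equation}\label{eq:mom}
\int_{N_x}\varphi(\xi_xz)\,\mu(dz)=\int_{B(0,1)}\varphi\,d\lambda
\quad\text{for all polynomials $\varphi$ of degree at most $m$.}
\end{equation}
The induction uses no further counts. The case $m=2$ was just shown. Assume
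\eqref{eq:mom} for some $m\ge2$, and let $\deg\varphi\le m-2$. Multiply
\eqref{eq:stokes} by $\varphi(\xi y)$, integrate over $y$, and exchange the
integrals. With $u=\xi z$ and $u'=\xi y-\xi z$, this gives
\[
\int_{N_x}\int_{N_z}H(u,u')\,\varphi(u+u')\,\mu(dy)\,\mu(dz)=0 .
\]
The integrand has degree at most $m$ in $u'$. By \eqref{eq:compat} and the
induction hypothesis at $z$, we may take $u'$ uniform on $B(0,1)$ in the inner
integral. Set
$\widetilde\varphi(u)=\int_{B(0,1)}b(u')\varphi(u+u')\,\lambda(du')$.
Integration by parts gives
\[
-\int_{B(0,1)}\partial_jb(u')\,\varphi(u+u')\,\lambda(du')
=\partial_j\widetilde\varphi(u),
\]
and therefore
\[
\int_{N_x}\partial_j(b\,\psi\,\widetilde\varphi)(\xi z)\,\mu(dz)=0 .
\]
The map $\varphi\mapsto\widetilde\varphi$ multiplies the terms of top degree by
a positive constant, so it is a bijection on polynomials of degree at most
$m-2$. The products $\psi\widetilde\varphi$ thus span the polynomials of degree
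at most $m$. It follows that $\mathcal Lh=\operatorname{div}(b\nabla h)$
integrates to zero on the left-hand side of \eqref{eq:mom} whenever
$\deg h\le m+1$. By the divergence theorem it also integrates to zero on the
right-hand side.

The operator $\mathcal L$ preserves the space of polynomials of degree at most
$m+1$. Its kernel consists of the constants, because
$\int h\mathcal Lh=-\int b\|\nabla h\|^2$ over the ball. So its range has
codimension one, and the range and the constants together span the space. This
proves \eqref{eq:mom} for $m+1$. Since $\xi_x$ is bounded, it maps $\mu$ on
$N_x$ to $\lambda$ on $B(0,1)$.

\medskip\noindent
\emph{Step 5: adjacency.}
Let $z$ be typical in $U_1\cup\cdots\cup U_4$. By Step 4 and
\eqref{eq:compat}, $\xi$ maps $\mu$ on $N_z$ to $\lambda$ on $B(\xi z,1)$. So
$\xi$ maps the first five steps of the random walk from $x$ to a walk with
independent uniform increments.

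Let $Z$ and $Y$ be the ends of independent walks from $x$ of lengths $i\le4$
and $j\le5$. If they are adjacent, then $\|\xi Z-\xi Y\|\le1$ almost surely.
Both events have probability $w_d(C_{i+j+1})$, where $C_k$ is the $k$-cycle.
For the first event this holds because $x$ is good, and for the second because
we know the law of $(\xi Z,\xi Y)$. So the events coincide, and
$N_z=\xi^{-1}B(\xi z,1)$ for typical $z\in U_1\cup\cdots\cup U_4$.

The image of $\mu$ under $\xi$ therefore agrees with $\lambda$ on $B(\xi z,1)$
for a dense set of centers $\xi z$ in $B(0,4)$. It is carried by the interior
of $B(0,5)$, so it equals $\lambda$ on $B(0,5)$. The interior of $B(0,4)$ is
covered by countably many balls $B(\xi z,1)$ with typical $z\in U_3$. Their
preimages lie in $U_4$, so $\xi^{-1}B(0,4)\subset U_4$. Finally,
$N_x\subset\xi^{-1}B(0,1)$, and both sets have measure one.
\end{proof}

Next we glue these coordinates and return to finite graphs. An
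\emph{$(L,\epsilon)$-chart} at a vertex $v$ of scale $D$ consists of a flat
space $M$, a point $o\in M$, a set $A\supset N_v$ of at most $2L^dD$ vertices
of the component of $v$, and a map $\zeta:A\to M$ with
$\zeta(N_v)\subset B(o,2)$, subject to one more condition. Put
$N^\zeta_u=\{u'\in A:\dist(\zeta u,\zeta u')\le1\}$. Call $u\in A$
\emph{faithful} if $|N_u\triangle N^\zeta_u|\le\epsilon D$ and the empirical
distribution of $\zeta$ on $N^\zeta_u$ is within Wasserstein distance
$\epsilon$ of the uniform distribution on $B(\zeta u,1)$. We require that all
but at most $\epsilon D$ of the vertices $u\in A$ with
$\dist(\zeta u,o)\le L-2$ be faithful.

\begin{lemma}\label{lem:chart}
For all $L\ge4$ and $\epsilon>0$ there is an $\eta>0$ such that, in every graph
with scales, every vertex $v$ with $\err^*(v)\le\eta$ has an
$(L,\epsilon)$-chart.
\end{lemma}

\begin{proof}
Otherwise, form $\Omega$ from counterexamples with $\eta\to0$. In $L^2(\mu)$,
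let $\theta(y)$ be the indicator of $N_y$. For good $x$ and $\|p\|<4$, let
$\Theta_x(p)$ be the indicator of $\xi_x^{-1}B(p,1)$. By Lemma
\ref{lem:local}, $\theta(x)=\Theta_x(0)$, and $\theta=\Theta_x\circ\xi_x$
almost everywhere on $\{\|\xi_x\|<4\}$. Moreover,
\begin{equation}\label{eq:lens}
\langle\Theta_x(p),\Theta_x(q)\rangle=\ell(\|p-q\|),
\end{equation}
where $\ell(t)$ is the measure of the intersection of two unit balls at
distance $t$. The function $\ell$ is continuous, strictly decreasing on
$[0,2]$, and zero from $2$ on.

Let $\|p\|\le1$. Almost every point of $\xi_x^{-1}B(p,1)$ has almost all its
neighbors in $\xi_x^{-1}B(p,2)$. By Fubini's theorem, for almost every $y$ in
any given set of finite measure,
\begin{equation}\label{eq:closed}
\langle\theta(y),\Theta_x(p)\rangle>0\quad\Longrightarrow\quad
y\in\xi_x^{-1}B(p,2).
\end{equation}
Any $\Theta_{x'}(p')$ is a limit of vectors $\theta(y)$ with typical
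$y\in U(x')$, and $\Theta_x(B(p,2))$ is compact. So \eqref{eq:closed} gives
\begin{equation}\label{eq:closed2}
\langle\Theta_{x'}(p'),\Theta_x(p)\rangle>0\quad\Longrightarrow\quad
\Theta_{x'}(p')\in\Theta_x(B(p,2)).
\end{equation}

Let $M$ be the union of the sets $\Theta_x(B(0,1))$ over all good $x$. If
$\|q\|<3$, choose a typical $z\in U(x)$ with $\|\xi_xz-q\|<1$. Then
$\langle\Theta_x(q),\Theta_z(0)\rangle>\ell(1)$. By \eqref{eq:closed2} and
\eqref{eq:lens}, $\Theta_x(q)=\Theta_z(q')$ for some $q'$ with $\|q'\|<1$. In
particular $\Theta_x(q)\in M$. Hence, for $\|p\|\le1$,
\[
\{m\in M:\langle m,\Theta_x(p)\rangle>0\}=\{\Theta_x(q):\|q-p\|<2\}.
\]
The left-hand side is open in $M$, so these parametrizations form an atlas. By
\eqref{eq:lens} the transition maps are local isometries, and $M$ is a flat
manifold. Every point is the center of an injective chart of radius $2$. Thus
$M$ is complete, its injectivity radius is at least $2$, and
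$\langle m,m'\rangle=\ell(\dist(m,m'))$. We keep only the component of
$o=\theta(v)$, and we normalize its volume like $\lambda$.

We have just seen that every point of $M$ is interior to a set
$\Theta_z(B(0,1))$. Cover the compact ball $B(o,L)$ by finitely many such sets,
with $z=x_1,\ldots,x_k$ and $x_1=v$, and put $Y=\bigcup_iN_{x_i}$. By
\eqref{eq:closed}, the preimage in $Y$ of $\Theta_{x_i}(B(0,1))$ under $\theta$
is $N_{x_i}$. So $\theta$ maps $Y$ onto a set containing $B(o,L)$ and preserves
measure. For typical $y\in Y$ with $\dist(\theta(y),o)\le L-1$, we have
\[
N_y=\{y'\in Y:\dist(\theta(y),\theta(y'))\le1\}.
\]
Indeed, \eqref{eq:closed} and Lemma \ref{lem:local} show that the right-hand
side is contained in the left-hand side, and both have measure one.

Partition $B(o,L)$, whose volume is at most $L^d$, into finitely many Borel
sets of diameter at most $\beta$. Replace their preimages in $Y$ by disjoint
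internal sets that differ from them by null sets. Let $A$ be the union of these
sets, and let $\zeta$ send each of them to a point of the corresponding piece.
After a change on an internal null set, all of $N_v$ lies in $A$ and is mapped
into $B(o,2)$. Now $\dist(\zeta,\theta)\le\beta$ almost everywhere on $A$. So
for almost every $u$ with $\dist(\zeta u,o)\le L-2$, both errors in the
definition of a faithful vertex are $O(\beta)$. For small $\beta$, the finite
sets that represent $A$ and its pieces give an $(L,\epsilon)$-chart at $v_i$
for all $i$ in a member of the ultrafilter. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
We cut the graph into clusters by growing balls, as in Awerbuch \cite{Awe}. Fix
a small $\delta>0$ and an integer $L\ge4$ with $\delta(1+\delta)^{L-3}>2L^d$.
By \eqref{eq:err} and Lemma \ref{lem:chart}, all but $o(n)$ vertices have an
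$(L,\delta^2)$-chart.

Initially let $S$ be the whole vertex set. Suppose that some vertex $v$ with a
chart has $|N_v\cap S|\ge\delta D$, where $D=D(v)$. Put
$S_j=\{u\in S\cap A:\dist(\zeta u,o)\le j\}$. Since $|S_2|\ge\delta D$ and
$|A|\le2L^dD$, some $j\in\{2,\ldots,L-2\}$ satisfies
$|S_{j+1}|\le(1+\delta)|S_j|$. Declare $C=S_{j+1}$ a cluster, and place it in a
new copy of $M$ by means of $\zeta$. Its \emph{core} consists of the faithful
vertices of $S_j$. At most $\delta|C|+\delta^2D\le2\delta|C|$ vertices of $C$
lie outside the core. A core vertex has at most $\delta^2D$ neighbors in
$S\setminus C$. So at most $3\delta|C|D$ edges join $C$ to $S\setminus C$.
Remove $C$ from $S$, and repeat for as long as possible.

When the process stops,
\[
\sum_{u\in S}\frac{D_u}{D(u)}=\sum_v\frac{|N_v\cap S|}{D(v)}\le\delta n+o(n).
\]
The hypothesis for a single edge says that $D_I/D(I)\to1$ in probability, so
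$|S|\le\delta n+o(n)$. Give each vertex of $S$ its own copy of $\R^d$.

For a vertex $u$ in a cluster, let $c_u$ be the number of its neighbors outside
that cluster. Each such edge was counted when its first endpoint was removed,
so $\sum_uc_u/D(u)\le6\delta n$. Hence all but $O(\sqrt\delta)n+o(n)$ vertices
$u$ lie in a core and satisfy $c_u\le\sqrt\delta D(u)$ and $D_u\ge D(u)/2$. For
these vertices, $N'_u=N^\zeta_u\cap C$ omits at most
$(\delta^2+\sqrt\delta)D(u)$ elements of $N_u^\zeta$. So (a) and (b) hold with
$\epsilon=O(\sqrt\delta)$. As $\delta$ was arbitrary, the theorem follows.
\end{proof}

\section{General degrees and densities}\label{sec:gen}

We take $K=2K_0-1$. For Theorems \ref{thm:main} and \ref{thm:local}(i), it
suffices to show that any sequence of graphs satisfying the hypothesis with
$\delta\to0$ is $(d,o(1))$-geometric.

\begin{proof}[Proof of Theorem \ref{thm:local}(i)]
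We use only graphs $F$ with at most $K_0$ vertices. The hypothesis for a single
edge shows that $o(n)$ vertices are isolated; give them scale one. Let $J$ be a
uniformly random neighbor of $I$. For a star with $j+1$ edges, rooted at a
leaf, $W_I(F,G)=\EXP\{(D_J/D_I)^j\mid I\}$. The cases $j=1,2$ show that
$D_J/D_I\to1$ in probability.

Choose $\eta\to0$ so slowly that $|\log(D_J/D_I)|\le\eta^2$ with probability
tending to one. Divide the vertices into classes according to the position of
$\log D_v$ in a grid of mesh $\eta$. Averaging over shifts, we find a grid for
which $I$ and $J$ lie in different classes with probability $o(1)$. Let $G'$ be
obtained by deleting all edges between classes. As the scale of a vertex, take
the largest $G$-degree in its class. Then $D_I/D(I)\to1$ in probability, and in
$G'$ we have $\EXP\{1-P1(I)\}\to0$.

For $0\le h\le1$,
\[
\EXP\{1-Ph(I)\}\le\EXP\{1-P1(I)\}+\EXP\{1-h(I)\}.
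\]
By induction, $t_T(I)\to1$ in probability in $G'$ for every rooted tree $T$.
Now let $T$ be a spanning tree of $F$. A homomorphism from $F$ to $G$ that
meets two classes sends some edge of $T$ to a deleted edge. Thus
\[
0\le\hom_I(F,G)-\hom_I(F,G')\le\hom_I(T,G)-\hom_I(T,G')
=o_p\bigl(D(I)^{k-1}\bigr).
\]
So $G'$ satisfies the hypothesis of Theorem \ref{thm:reg} and is
$(d,o(1))$-geometric. All but $o(n)$ vertices $v$ have lost only $o(D_v)$
neighbors, so the same holds for $G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}(ii)]
By symmetry and Markov's inequality, it suffices to show that
$W_1(F,G)\to w_d(F)$ in probability. We argue as in \cite{ADL}. Condition on
$X_1=x$, where $x$ is a Lebesgue point of $f$ with $f(x)>0$. If $F$ has $k\ge2$
vertices, only the sample points in $B(x,kr_n)$ matter. Their number $m$ tends
to infinity in probability. Given $m$ they are independent, and after rescaling
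their law converges in total variation to the uniform law on $B(0,k)$.
Chebyshev's inequality gives
\[
\hom_1(F,G)/m^{k-1}\to k^{-d(k-1)}w_d(F)\qquad\text{and}\qquad D_1/m\to k^{-d}
\]
in probability. Dominated convergence removes the conditioning.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $F$ be connected with $k\le K_0$ vertices, and put
$Y_F=\hom_I(F,G)/\overline D^{\,k-1}$. Let $F'$ consist of two copies of $F$
glued at vertex $1$; it has at most $K$ vertices. Then
\[
\EXP Y_F=W(F,G)\to w_d(F),\qquad\EXP Y_F^2=W(F',G)\to w_d(F')=w_d(F)^2 .
\]
So $Y_F\to w_d(F)$ in probability. For a single edge this says that
$D_I/\overline D\to1$. Hence $W_I(F,G)\to w_d(F)$ in probability, and the proof
of Theorem \ref{thm:local}(i) applies.
\end{proof}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix: proof of Lemma \ref{lem:dist}}

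We work in $\R^d$ and write $B_x=B(x,1)$. The plan is to express the
coordinates of a point as polynomials in counts that involve auxiliary points,
and then to integrate the auxiliary points out.

\subsubsection*{Step 1: a count that is a rational function.}

We construct a count $q(z,a,b)$ and translation-invariant real polynomials
$\cN,\cD$ in $(z,a,b)$ with two properties. First, $\cD\ne0$ and $q=\cN/\cD$
whenever $zab$ is an acute triangle with circumradius less than one. Second,
regard $\cN_z=\cN(z,\cdot,\cdot)$ and $\cD_z=\cD(z,\cdot,\cdot)$ as polynomials
in $(a,b)$, with any fixed norm on their coefficients. Then, for some $c>0$,
\begin{equation}\label{eq:growth}
\|\cN_z\|\ge c\|z\|^d\,\|\cD_z\|>0
\qquad\text{for all $z\in\C^d$ with $\|z\|\ge1$.}
\end{equation}
On $\C^d$ the dot product is bilinear and $\|\cdot\|$ is the Hermitian norm.
Given $z$, choose $e$ among the vectors $e_1\pm\mathrm ie_j$, $2\le j\le d$, so
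that $|z\cdot e|\ge\|z\|/\sqrt d$. Note that $e\cdot e=0$. We shall bound
$\|\cN_z\|$ from below by restricting to the line $(a,b)=(0,te)$, $t\in\C$.

\emph{Odd $d$.} For $\rho=\|z-b\|\le2$, the volume $\lambda(B_z\setminus B_b)$
is a constant multiple of $\int_0^{\rho/2}(1-t^2)^{(d-1)/2}dt$. This is an odd
polynomial of degree $d$ in $\rho$. So $q=\lambda(B_z\setminus B_b)^2$ is a
polynomial $\cN$ of degree $d$ in $\rho^2$, and we take $\cD=1$. On our line,
$\rho^2=z\cdot z-2t\,z\cdot e$. The coefficient of $t^d$ in $\cN$ is a nonzero
constant times $(z\cdot e)^d$, which gives \eqref{eq:growth}.

\emph{Even $d$.} Write $(x_1,x_2,x_3)=(a,b,z)$, and consider the count
\[
\tau=\lambda(B_{x_1}\cup B_{x_2}\cup B_{x_3})-1
-\frac12\sum_{i<j}\lambda(B_{x_i}\setminus B_{x_j}).
\]
We decompose the union of the balls according to the projection on the plane of
the triangle $T=x_1x_2x_3$; see Edelsbrunner \cite{Ede} for decompositions of
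this kind. The plane consists of $T$, the outer normal cones at the three
vertices, and three half-strips erected on the sides. The angles of the cones
add up to $2\pi$, so together the cones contribute one ball. Since $T$ is
acute, the nearest vertex to a point of the half-strip on $x_ix_j$ is $x_i$ or
$x_j$. That half-strip therefore contributes
$\frac12(\lambda(B_{x_i}\cup B_{x_j})-1)
=\frac12\lambda(B_{x_i}\setminus B_{x_j})$.
What remains is
\[
\tau=c_d\int_T\Bigl(1-\min_i\|w-x_i\|^2\Bigr)^{d/2-1}dw
\]
with $c_d>0$. The bracket is positive because the circumradius is less than
one.

Let $l_i$ be the length of the side opposite $x_i$, and $h_i$ its distance from
the circumcenter. Cut $T$ into six right triangles, each spanned by a vertex,
the midpoint of a side, and the circumcenter. Over a triangle with legs $l/2$
and $h$, the $2j$-th power of the distance to the vertex integrates to
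\[
\frac{lh}{4j+4}\int_0^1(l^2/4+h^2t^2)^j\,dt .
\]
Consequently $\tau=\sum_il_ih_i\Phi(l_i^2,h_i^2)$, where
\[
\Phi(\alpha,\eta)=c_d\sum_{j=0}^{d/2-1}\binom{d/2-1}{j}\frac{(-1)^j}{2j+2}
\int_0^1(\alpha/4+\eta t^2)^j\,dt .
\]
Put $\alpha_i=l_i^2$ and $\beta_i=\alpha_1+\alpha_2+\alpha_3-2\alpha_i$. Let
$S=2\sum_{i<j}\alpha_i\alpha_j-\sum_i\alpha_i^2$. This is $16$ times the
squared area of $T$, so it has degree two in $z$. We have
$h_i=l_i\beta_i/(2\sqrt S)$, and so
\[
q:=\tau^2=\frac1{4S}\Bigl(\sum_i\alpha_i\beta_i\,
\Phi\Bigl(\alpha_i,\frac{\alpha_i\beta_i^2}{4S}\Bigr)\Bigr)^2
=\frac{\cN}{\cD},\qquad\cD=S^{d-1},
\]
for a polynomial $\cN$.

On our line, $\alpha_3=0$, $\alpha_2=z\cdot z$, and
$\alpha_1=\alpha_2-2t\,z\cdot e$. Hence $\beta_1=-\beta_2=2t\,z\cdot e$ and
$S=-\beta_1^2$, which gives
\[
\cN=-\tfrac14\bigl(\Psi(\alpha_1)-\Psi(\alpha_2)\bigr)^2S^{d-1},
\qquad\Psi(\alpha)=\alpha\,\Phi(\alpha,-\alpha/4).
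\]
The polynomial $\Psi$ has degree exactly $d/2$, since
$\int_0^1(1-t^2)^j\,dt>0$. The coefficient of $t^{3d-2}$ in $\cN$ is therefore
a nonzero constant times $(z\cdot e)^{3d-2}$. As
$\|\cD_z\|=O(\|z\|^{2d-2})$, this proves \eqref{eq:growth}.

\subsubsection*{Step 2: polynomial inversion.}

We show that there are integers $m,k$ with the following property. For almost
all $(a_i,b_i)_{i\le m}\in\R^{2dm}$, there is a polynomial map
$Q:\R^m\to\R^d$ of degree at most $k$ such that
\begin{equation}\label{eq:inv}
z=Q\Bigl(\frac{\cN_1(z)}{\cD_1(z)},\ldots,\frac{\cN_m(z)}{\cD_m(z)}\Bigr)
\end{equation}
wherever the denominators are nonzero. Here $\cN_i(z)=\cN(z,a_i,b_i)$ and
$\cD_i(z)=\cD(z,a_i,b_i)$.

Let $m$ be the dimension of the space of polynomials in $(a,b)$ of degree at
most $\deg\cN+\deg\cD$. For almost all choices of the $m$ pairs, evaluation at
them is injective on this space. Fix such a choice, and consider the algebraic
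set
\[
Z=\{(z,y)\in\C^d\times\C^m:\ \cD_i(z)y_i=\cN_i(z)\text{ for all }i\}
\]
with the projection $\pi(z,y)=y$. We use two textbook facts. A linear
projection of a projective algebraic set from a center disjoint from it is a
finite map \cite[Section I.5.3]{Sha}. A finite map that is injective, and
injective on Zariski tangent spaces, is an isomorphism onto its closed image
\cite[Theorem 14.9]{Har}.

On $Z$ we have $\|\cN_z\|\le C\max_i|\cN_i(z)|\le C'\|y\|\,\|\cD_z\|$. By
\eqref{eq:growth}, $\|z\|^d=O(1+\|y\|)$. So the projective closure of $Z$ has
no point at infinity with $y=0$, and $\pi$ is finite.

Let $q_z=\cN_z/\cD_z$, a rational function of $(a,b)$. No vector $e\ne0$
satisfies $q_{je}=q_0$ for all integers $j$. Indeed,
$\cN_{je}\cD_0=\cN_0\cD_{je}$ would imply $\|\cN_{je}\|=O(\|\cD_{je}\|)$,
contrary to \eqref{eq:growth}.

Suppose that $(z,y)$ and $(z+e,y)$ both lie in $Z$. Then
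$\cN_z\cD_{z+e}-\cN_{z+e}\cD_z$ vanishes at all $(a_i,b_i)$, hence identically.
By translation invariance, $q_w=q_{w+e}$ for every $w$, so $e=0$. Similarly,
suppose that $(e,0)$ is tangent to $Z$ at $(z,y)$, and let $\partial_e$ act on
$z$. Then $y_i\partial_e\cD_i=\partial_e\cN_i$. So
$\cN_z\partial_e\cD_z-\cD_z\partial_e\cN_z$ vanishes at all $(a_i,b_i)$, hence
identically. By translation invariance, $\partial_eq_w=0$ for every $w$, and
again $e=0$.

Thus $\pi$ is an isomorphism onto a closed set, and $z$ is a polynomial in $y$
on $Z$. Taking real parts of the coefficients gives \eqref{eq:inv} for some
degree. For fixed $k$, the existence of $Q$ is the solvability of a linear
system whose coefficients are polynomials in the $(a_i,b_i)$. Ranks of
polynomial matrices are constant almost everywhere, so this system is solvable
either almost everywhere or almost nowhere. Hence one $k$ works almost
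everywhere.

\subsubsection*{Step 3: a graph that forces a dense set of points.}

A \emph{realization} of a graph $H$ on $\{0,\ldots,h\}$ is a tuple
$(a_0,\ldots,a_h)$ with $a_0=x$ in which, for $i\ne j$, we have
$\|a_i-a_j\|\le1$ exactly when $ij$ is an edge. We show that for every
$\epsilon\in(0,1)$ there is a connected $H$ whose realizations have positive
measure, and such that in every realization each point of $B(x,R+10)$ is within
$\epsilon$ of one of $a_1,\ldots,a_h$.

We use the theorem of Beckman and Quarles \cite{BQ}: for $d\ge2$, every map
$\R^d\to\R^d$ that preserves distance one is an isometry. Let $V_0\ni0$ be a
finite $\epsilon/2$-dense subset of $B(0,R+12)$. There are a finite set
$V\supset V_0$ and an $\eta>0$ such that every map $V\to\R^d$ that sends unit
distances into $[1-\eta,1]$ is within $\epsilon/2$ of an isometry on $V_0$.
Otherwise, normalize the counterexamples to fix $0$. Each point is joined to
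$0$ by a chain of unit steps, so its images are eventually bounded. A pointwise
limit along a subnet then contradicts the Beckman--Quarles theorem. After
enlarging $V$, we may assume that its unit-distance graph is connected.

Let $L$ be large. Let $e$ be a vector that is very short in terms of $L$ and
$V$, and not orthogonal to any nonzero difference of points of $V$. Let $H$ be
the geometric graph of radius one on the root $0$ and the \emph{layers}
$V+je$, $1\le j\le L$. Shrinking this configuration slightly removes all ties,
so the realizations have positive measure. If $p,p'\in V$ are at distance one,
then $p+ie$ and $p'+ie$ are adjacent. For $i\ne j$, however, one of the pairs
$(p+ie,p'+je)$ and $(p+je,p'+ie)$ is not an edge.

In any realization all points lie in $B(x,|V|)$. If $L$ is large enough, the
pigeonhole principle gives two layers $i\ne j$ whose corresponding points are
within $\eta$ of each other. The edges and non-edges above then force the unit
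distances of layer $i$ into $[1-\eta,1]$. So layer $i$ contains an
$\epsilon/2$-approximate isometric copy of $V_0$ whose origin is adjacent to
$x$. This proves the assertion.

The indicator $\IND_H$ of the realizations is a product of factors $\omega_1$
and $1-\omega_1$. Since $H$ is connected, integrating $\IND_H$ times a count
over $a_1,\ldots,a_h$ gives a count. In particular, we may take
\[
\chi(x,y)=\frac{\int\IND_H\,
\bigl(1-\prod_{i\ge1}(1-\omega_1(a_i,y))\bigr)\,da}{\int\IND_H\,da},
\]
where the denominator is the Euclidean constant. After expansion, every graph
in the numerator is connected, and $\chi(x,y)=1$ for $y\in B(x,R)$.

\subsubsection*{Step 4: finding the affine functions.}

Let $\mathbf f(z)$ be the vector that lists all products of an adjacency
pattern
\[
\prod_{i\in T}\omega_1(z,a_i)\prod_{i\notin T}(1-\omega_1(z,a_i)),
\qquad T\subset\{1,\ldots,h\},
\]
with a monomial of degree at most $k$ in the $q(z,a_i,a_j)$, $i\ne j$. Its
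entries are counts in $(z,a_1,\ldots,a_h)$.

In a realization, the patterns divide $B(x,R+7)$ into cells of diameter at most
$2\epsilon$. Indeed, if $\|z-z'\|>2\epsilon$, then $B_z\setminus B_{z'}$
contains a ball of radius $\epsilon$, and hence some $a_i$. Take $\epsilon$
small in terms of $d$ and $m$. Then for each cell there are $m$ disjoint pairs
among $a_1,\ldots,a_h$ that form, with every point of the cell, triangles whose
sides are all close to one. These triangles are acute, with circumradius less
than one. We apply \eqref{eq:inv} in each cell. It follows that, for almost
every realization, every affine function agrees on $B(x,R+7)$ with
$\mathbf c\cdot\mathbf f$ for some real vector $\mathbf c$.

The vectors $\mathbf c$ depend on the realization, so we must identify them by
counts. Define
\begin{align*}
\mathbf g(y,y')&=\int_{B_y\cap B_{y'}}
\bigl(2\mathbf f(z)-\mathbf f(y)-\mathbf f(y')\bigr)\,\lambda(dz),\\
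\Gamma&=\iint\omega_{R+5}(x,y)\,\omega_2(y,y')\,
\mathbf g(y,y')\mathbf g(y,y')^{\mathsf T}\,\lambda(dy')\,\lambda(dy).
\end{align*}
The matrix $\Gamma$ is positive semidefinite, and its entries are counts in
$(x,a_1,\ldots,a_h)$. The set $B_y\cap B_{y'}$ is symmetric about $(y+y')/2$.
So $\mathbf c\in\ker\Gamma$ whenever $\mathbf c\cdot\mathbf f$ is affine on
$B(x,R+7)$.

Conversely, if $\mathbf c\in\ker\Gamma$, we claim that
$u=\mathbf c\cdot\mathbf f$ agrees with an affine function almost everywhere on
$B(x,R)$. For almost all pairs with $\|y-x\|<R+5$ and $\|y-y'\|<2$, the number
$(u(y)+u(y'))/2$ is the mean of $u$ over $B_y\cap B_{y'}$. This mean is
continuous in $(y,y')$. So $u$ has a continuous version in the interior of
$B(x,R+7)$, and for that version the identity holds for all such pairs. Let
$T_e$ denote translation by $e$. Letting $y'\to y+2e$, we get
\begin{equation}\label{eq:second}
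(T_e-1)^2u(y)=0\qquad\text{whenever }\|e\|=1\text{ and }\|y-x\|<R+5 .
\end{equation}
Every short vector is a difference $e-e'$ of unit vectors, and
\[
(T_{e-e'}-1)^3=T_{-3e'}\bigl((T_e-1)-(T_{e'}-1)\bigr)^3 .
\]
Each term in the expansion contains $(T_e-1)^2$ or $(T_{e'}-1)^2$. So all short
third differences of $u$ vanish in the interior of $B(x,R+1)$. After
mollification all third derivatives vanish, so $u$ is a polynomial of degree at
most two there. Equation \eqref{eq:second} with $y=x-e$ shows that its
quadratic part is zero. This proves the claim.

\subsubsection*{Step 5: removing the auxiliary points.}

For a positive semidefinite matrix $X$, let $\Pi(X)$ be the orthogonal
projection on its kernel and $X^+$ its Moore--Penrose inverse. Let
$\sigma_r(X)$ be the $r$-th elementary symmetric function of its eigenvalues,
which is a polynomial in its entries. On matrices of rank at most $r$, both
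$\sigma_r^3\Pi(X)$ and $\sigma_r^3X^+$ are given by fixed polynomials in the
entries. Indeed, with $p(X)=\sum_{j=1}^r(-1)^{j-1}\sigma_{r-j}X^{j-1}$, we have
\[
\sigma_r^3\,\Pi(X)=\sigma_r^2\bigl(\sigma_r-Xp(X)\bigr),\qquad
\sigma_r^3X^+=\sigma_rXp(X)^2 .
\]
For rank $r$ this follows by diagonalization. For smaller rank both sides are
zero.

Let $r$ be the largest rank that $\Gamma$ attains on a set of realizations of
positive measure. Put
\[
\mathbf v(z)=\sigma_r(\Gamma)^3\,\Pi(\Gamma)
\Bigl(\mathbf f(z)-\int_{B_x}\mathbf f\,d\lambda\Bigr),\qquad
\Sigma=\int_{B_x}\mathbf v\mathbf v^{\mathsf T}\,d\lambda .
\]
For almost every realization, these are given by fixed counts. By Step 4, each
entry of $\mathbf v$ is affine on $B(x,R)$, and it has mean zero on $B_x$. So
$\mathbf v(z)=\Lambda(z-x)$ almost everywhere on $B(x,R)$, for some matrix
$\Lambda$ with $d$ columns. If $\Gamma$ has rank $r$, then every linear
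function of $z-x$ is a combination of the entries of $\mathbf v$, so $\Lambda$
has rank $d$. Otherwise $\Lambda=0$. Since
$\Sigma=\Lambda\Lambda^{\mathsf T}/(d+2)$, in both cases
\[
\mathbf v(y)^{\mathsf T}\bigl(\sigma_d(\Sigma)^3\,\Sigma^+\bigr)\mathbf v(y)
=(d+2)\,\sigma_d(\Sigma)^3\,\|y-x\|^2
\]
for almost every $y\in B(x,R)$.

The left-hand side is a fixed count in $(x,y,a_1,\ldots,a_h)$. Multiply both
sides by $\IND_H$ and integrate over $a_1,\ldots,a_h$. The left-hand side
becomes a count in $(x,y)$. The right-hand side becomes $\|y-x\|^2$ times a
finite constant, which is positive by the choice of $r$ and independent of $x$
by translation invariance. Dividing by this constant gives $s$. \hfill$\square$

\end{document}
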